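# A Converse to the Conservation Law for Equilibrium Propagation and Coupled Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibrium propagation (EP) and coupled learning (CL) conserve a mass of the trainable parameters, wherever the outputs are placed. We find every quantity with this property on an arbitrary linear circuit, for both conductance and resistance training. No sum structure is assumed. For conductances, we show that these quantities are the only obstruction to training one circuit into another. We then find all sum-type laws for a fixed set of outputs, which proves a conjecture of Dangol. We conclude with a converse for nonlinear elements: under natural hypotheses, a conservation law forces every element to have separable energy, unless the circuit is a chain.

## 1. Introduction

Equilibrium propagation [1] and coupled learning [2] train a physical network by letting each element compare two of its own states. McGinnis, Kline and Mori [3] proved that, in continuous time and at small nudge, both rules conserve a mass $K=\sum_e f_e(k_e)$ whenever the energy separates as $\sum_e g_e(k_e)\widetilde G_e(x)$. Here $f_e'=g_e/g_e'$. Their proof rests on an identity that does not involve the outputs. For a general function of the parameters this identity becomes an overdetermined PDE, and they ask which circuits and energies admit solutions [3, Remark 3.1 and Section 5].

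The closest later work is by Dangol [4]. That paper shows that each sector cut out by the inputs conserves its own mass. It also finds the laws $\kappa_e-\kappa_f$ for parallel conductances and, when the outputs are fixed, $\kappa_e^3-\kappa_f^3$ for conductances in series. Its completeness results concern sums $\sum_e h_e(\kappa_e)$ on linear circuits. Weighted masses are classified on all graphs by a computer-assisted proof. The full list of sums is verified on a finite family of graphs and conjectured in general.

We prove four completeness results.

1. On every linear circuit with trainable conductances, any function conserved for all outputs is a function of the sector masses, the parallel differences and the conductances that never move. No regularity is needed (Theorem 3.3).
2. The same holds for $C^1$ functions under resistance training, with parallel differences $\rho_e^3-\rho_f^3$ (Theorem 3.5).
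3. For any fixed set of outputs, the list of sum-type laws conjectured in [4] is complete on every graph (Theorem 3.8).
4. For analytic nonlinear elements that can be switched off, on an irreducible circuit with no parallel edges, the separability assumed in [3] is also necessary. Chains are the only exception (Theorem 4.1).

Counting conservation laws by the Lie algebra of the training fields is the approach of Marcotte, Gribonval and Peyré [5] for neural networks. The difficulty here is to compute that algebra on a graph of arbitrary size. Our main step attaches two operators to a candidate law, shows that they commute, and uses the positivity of one to show that the other is a scalar.

**The paper is organized as follows.** Section 2 fixes notation and reduces the problem to irreducible circuits. Section 3 treats linear circuits: conductances in Subsection 3.1, resistances in Subsection 3.2 and fixed outputs in Subsection 3.3. Section 4 applies the classification to nonlinear elements, and Section 5 describes what remains open.

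## 2. Mathematical Set-Up

A circuit is a finite connected graph $\Gamma$ with $M$ oriented edges and no loops. Some nodes are *inputs*, held at voltages $v$, and the ground counts as an input. Edges with the same two endpoints are *parallel*. We write $\overline M$ for the number of parallel classes.

For a potential $p$ on the nodes, $p(a)$ is its value at node $a$ and $p_e$ is its drop across edge $e$. The indicator of $a$ is $\delta_a$. Let $U$ be the space of potentials that vanish at the inputs, viewed inside $\mathbb R^M$ through their drops. Then $Z:=U^\perp$ is the space of *flows*, that is, currents obeying Kirchhoff's law at every non-input node. Products of edge vectors are taken entrywise, and for $c\in\mathbb R^M$ we put
$$[c](p,q):=\sum_e c_e\,p_e\,q_e .$$

**Learning Dynamics.** Edge $e$ carries the current $I_e(V,k_e)$ at drop $V$, where $k_e>0$ is trainable. The *free state* $x$ is the potential that equals $v$ at the inputs and whose currents form a flow. In the continuous-time, small-nudge limit, both EP and CL read [3, Sections 2–3]
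$$\dot k_e=\partial_kI_e(x_e,k_e)\,y_e. \tag{2.1}$$
Here $y\in U$ is the linear response to currents injected at the outputs. These currents are the error for EP, and an invertible linear image of the error for CL.

For fixed $v$ and fixed $y\in U$, let $X_{v,y}$ be the vector field (2.1). The responses $y^o$ to a unit current at the non-input nodes $o$ form a basis of $U$.

**Definition 2.1.** A *conservation law* is a function $H(k)$ that is constant along training for every choice of input voltages, output nodes and targets.

For $H\in C^1$ this says that $X_{v,y}H=0$ for all $v$ and $y$, or equivalently
$$\big(\partial_eH(k)\;\partial_kI_e(x_e,k_e)\big)_e\in Z\qquad\text{for all }v. \tag{2.2}$$
The PDE of [3, Remark 3.1] is $\sum_e\partial_eH\,\partial_{k_e}\nabla_xG=\nabla_xG$ at the free state. Its rows at the non-input nodes are exactly (2.2), so each of its solutions is a conservation law.

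**Orbits.** For a family of analytic vector fields, let $\mathfrak g(k)$ be the span at $k$ of the fields and their iterated brackets. The *orbit* of $k$ is the set reached by following finitely many of the fields, forward or backward. We use the Nagano–Sussmann theorem [6, 7]:

> Orbits are immersed submanifolds with tangent spaces $\mathfrak g(k)$, and the flows of the fields carry these spaces to one another. In particular, a connected submanifold whose tangent space is everywhere $\mathfrak g(k)$ lies in one orbit.

Thus $dH$ annihilates $\mathfrak g$ for every $C^1$ law $H$. By analyticity, a lower bound for $\dim\mathfrak g$ at one point of a connected domain holds on a dense open subset.

The fields $X_{v,y}$ and the fields $X_{v,y^o(k)}$ give the same spaces $\mathfrak g(k)$. Any compact arc of the latter is traversed, in either direction, by EP or CL with the single output $o$. Indeed, $x(o)$ is monotone along the arc, and we may set the target just beyond its final value.

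**Irreducible Circuits.** Let $\Gamma^\circ$ be $\Gamma$ with all inputs merged into one node. The spaces $U$ and $Z$ split over the blocks (2-connected components) of $\Gamma^\circ$, and hence so do the free state and (2.1). Call a block *active* if it contains a non-input node and meets two different inputs. In any other block $x_e=0$ or $y_e=0$, so its parameters never move.

It therefore suffices to study *irreducible* circuits, those for which $\Gamma^\circ$ is a single active block. Equivalently:

- there are at least two inputs, and no edge joins two inputs;
- the non-input nodes induce a nonempty connected graph;
- deleting one non-input node never cuts another node off from the inputs.

We use standard facts about blocks, ear decompositions and Menger's theorem, as found in [8].

**Lemma 2.2.** *Let $\Gamma$ be irreducible. If $c\in\mathbb R^M$ satisfies $cZ\subset Z$ or $cU\subset U$, then $c$ is constant. In particular, $U$ is not the direct sum of two nonzero subspaces supported on disjoint sets of edges.*

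*Proof.* The two hypotheses are equivalent, since $Z=U^\perp$. If $J$ is the unit flow around a cycle of $\Gamma^\circ$, then $cJ$ is a flow supported on that cycle, so $c$ is constant there. Any two edges of a block lie on a common cycle. For the last claim, let $c$ be the indicator of the support of one summand. ∎

## 3. Completeness of the Conservation Laws

Throughout this section the elements are linear, with conductances $\kappa_e>0$.

### 3.1 Completeness for conductances

Let $\Gamma$ be irreducible. For use in Section 4 we allow constant learning rates $m_e>0$, so that $X_{v,y}$ is
$$\dot\kappa_e=m_e\,x_e\,y_e. \tag{3.1}$$
Since $[\kappa](x,y)=0$, these fields conserve $\sum_e\kappa_e^2/m_e$. They also conserve $\kappa_e/m_e-\kappa_f/m_f$ for parallel $e,f$. This gives $M-\overline M+1$ functions with independent differentials, so $\dim\mathfrak g\le\overline M-1$.

Fix a nonconstant $v$, and give $U$ the inner product $\langle p,q\rangle:=[\kappa](p,q)$. Define $t^e\in U$ by $\langle t^e,q\rangle=q_e$. Differentiating $[\kappa](x,q)=0$ gives
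$$\partial x/\partial\kappa_e=-x_e\,t^e. \tag{3.2}$$
Along $X_{v,y}$ the free state therefore moves by
$$\dot x=-By,\qquad\text{where }\ \langle Bp,q\rangle:=[mx^2](p,q). \tag{3.3}$$
The operator $B:U\to U$ is self-adjoint and positive semidefinite.

**Lemma 3.1.** *Every orbit contains a point where $B$ is positive definite. Moreover, no drop $x_e$ vanishes identically in $\kappa$.*

*Proof.* Choose a point of the orbit where the number of edges with $x_e\ne0$ is largest. Under a short flow these drops stay nonzero, so the other drops stay zero. By (3.3), the range of $B$ is then supported on $\{e:x_e\neq0\}$. The kernel of $B$ is supported on $\{e:x_e=0\}$.

Now $U$ is the direct sum of the range and the kernel, and $B\ne0$ because $v$ is nonconstant. Lemma 2.2 gives $\ker B=0$. At this point $x$ can be moved in every direction of $U$, which proves the second claim. ∎

**Lemma 3.2.** *For the fields (3.1) on an irreducible circuit, $\dim\mathfrak g(\kappa)=\overline M-1$ at every $\kappa\in(0,\infty)^M$.*

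*Proof.* The dimension is constant on orbits, so by Lemma 3.1 we may work in the open set where $B>0$. Let $\omega$ be a covector annihilating $\mathfrak g(\kappa)$, and put $\nu:=m\omega$. Define a self-adjoint operator $W$ on $U$ and a symmetric trilinear form $\tau$ by
$$\langle Wp,q\rangle:=[\nu](p,q),\qquad \tau(y,p,q):=\sum_e m_e\,x_e\,y_e\,p_e\,q_e .$$

Transport $\omega$ along $X_{v,y}$ by the adjoint equation $\dot\omega=-(DX_{v,y})^\top\omega$. By (3.2) this reads $\dot\omega_e=x_e[\nu](t^e,y)=x_e(Wy)_e$, so
$$\dot\nu_e=m_e\,x_e\,(Wy)_e. \tag{3.4}$$
The transported covector still annihilates $\mathfrak g$. Hence any identity valid for all annihilating pairs $(\kappa,\omega)$ may be differentiated using (3.1), (3.3) and (3.4). We do this three times.

*First derivative.* Since $\omega$ annihilates $X_{v,q}$, we have $[\nu](x,q)=0$ for all $q\in U$. Differentiating,
$$0=[mx^2](Wy,q)-[\nu](By,q)=\langle(BW-WB)y,q\rangle .$$
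Thus $WB=BW$.

*Second derivative.* Differentiating the definitions of $W$ and $B$ gives
$$\begin{aligned}\langle\dot Wq,p\rangle&=\tau(Wy,p,q)-\tau(y,p,Wq),\\ \langle\dot Bq,p\rangle&=-2\tau(By,p,q)-\tau(y,p,Bq).\end{aligned}\tag{3.5}$$
Let $y,p,q$ be common eigenvectors at the given point, not necessarily distinct. Call their eigenvalues $\lambda_1,\lambda_2,\lambda_3$ for $W$ and $\beta_1,\beta_2,\beta_3$ for $B$. The derivative of $WB-BW$ vanishes, so
$$\begin{aligned}0&=(\beta_3-\beta_2)\langle\dot Wq,p\rangle+(\lambda_2-\lambda_3)\langle\dot Bq,p\rangle\\&=\tau(y,p,q)\big[(\beta_3-\beta_2)(\lambda_1-\lambda_3)-(\lambda_2-\lambda_3)(2\beta_1+\beta_3)\big]\\&=\tau(y,p,q)\,(a_2+a_3-2a_1),\end{aligned}$$
where
$$a_1=\beta_1(\lambda_2-\lambda_3),\qquad a_2=\beta_2(\lambda_3-\lambda_1),\qquad a_3=\beta_3(\lambda_1-\lambda_2).$$

Suppose $\tau(y,p,q)\ne0$. Permuting the three vectors cyclically gives $a_1=a_2=a_3$. But $\sum_i a_i/\beta_i=0$ and every $\beta_i$ is positive. So the $a_i$ vanish, and $\lambda_1=\lambda_2=\lambda_3$.

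In all cases, then, $(\lambda_1-\lambda_3)\tau(y,p,q)=0$. By linearity,
$$\tau(Wy,p,q)=\tau(y,p,Wq)\qquad\text{for all }y,p,q\in U. \tag{3.6}$$
By (3.5), $\dot W=0$ along each of the fields.

*Third derivative.* Let $p,q$ be eigenvectors of $W$ with different eigenvalues. As $W$ is constant, (3.6) shows that $\tau(p,q,q)=0$ along the flow of any $X_{v,y}$. Choose $y=-B^{-1}p$, so that initially $\dot x=p$. Differentiating gives
$$\sum_e m_e\,p_e^2\,q_e^2=0 .$$
Distinct eigenspaces of $W$ therefore have disjoint supports. By Lemma 2.2, $W$ is a scalar $\lambda$.

Put $\ell:=\nu-\lambda\kappa$ and let $q\in U$. We have shown that $[\ell](p,q)=0$ for $p\in U$. The same holds when $p$ is the free state of any input vector, so it holds for every potential $p$. Taking $p=\delta_a$ and $q=\delta_b$ with $a\ne b$ shows that $\ell$ sums to zero on each parallel class. The annihilator of $\mathfrak g(\kappa)$ thus has dimension at most $1+M-\overline M$. ∎

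**Theorem 3.3 (Conductance laws are complete).** *Train the conductances of any linear circuit by EP or CL. One positive conductance vector can be carried to another by finitely many single-output training runs, with all conductances staying positive, if and only if the two agree in*

1. *the mass $\frac12\sum\kappa_e^2$ of each active block,*
2. *the difference $\kappa_e-\kappa_f$ for each pair of parallel edges, and*
3. *the conductance of each edge outside the active blocks.*

*Consequently every conservation law is a function of these quantities. Every $C^1$ law defined only on an open set is locally such a function.*

*Proof.* The listed quantities are conserved. By Lemma 3.2, applied to each active block, $\mathfrak g$ is the tangent space of their level sets. By the orbit theorem, it remains to show that a level set in one block is connected.

With the differences fixed, each parallel class is determined by its smallest conductance. Its contribution to the mass is a continuous, strictly increasing, unbounded function of that conductance. Using these contributions as coordinates identifies the level set with an open simplex. ∎

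In particular, on an irreducible circuit without parallel edges, a solution of the PDE of [3] is locally $F(K)$ with $K=\frac12\sum\kappa_e^2$. The rows of the PDE at the inputs then force $F'=1$. The solution found in [3] is thus unique up to an additive constant.

### 3.2 Completeness for resistances

When the resistances $\rho_e=1/\kappa_e$ are trained, $X_{v,y}$ is $\dot\rho_e=-x_ey_e/\rho_e^2$. Equivalently, $s_e:=-\rho_e^3/3$ satisfies $\dot s_e=x_ey_e$, so parallel edges conserve $\rho_e^3-\rho_f^3$.

We argue by induction, shorting one edge at a time. The next lemma adapts the usual argument for contractible edges in 3-connected graphs [9].

**Lemma 3.4.** *An irreducible circuit with at least two non-input nodes has adjacent non-input nodes $a,b$ such that merging them, and deleting the edges between them, leaves an irreducible circuit.*

*Proof.* We need an adjacent non-input pair whose deletion cuts no node off from the inputs. Suppose there is none. Choose a pair $a,b$ and a component $C$ that it cuts off, with $|C|$ minimal. By irreducibility, $a$ has a neighbor $c\in C$.

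Any node outside $C\cup\{a\}$ has a simple path to an input that avoids $a$. This path cannot visit $C$, since it would have to enter and leave through $b$. So any component cut off by the pair $a,c$ lies in $C\setminus\{c\}$, contradicting minimality. ∎

**Theorem 3.5 (Resistance laws are complete).** *Train the resistances of any linear circuit by EP or CL. Every $C^1$ conservation law is a function of the masses $\frac12\sum\rho_e^2$ of the active blocks, the differences $\rho_e^3-\rho_f^3$ for parallel edges, and the resistances outside the active blocks.*

*Proof.* We may assume $\Gamma$ is irreducible. The listed laws have independent differentials, and their level sets are connected as before. By continuity of $dH$, it suffices to show that $\dim\mathfrak g\geq\overline M-1$ on a dense set, and hence at a single point.

We induct on the number of non-input nodes. If there is only one, say $a$, then $X_{v,\delta_a}$ is linear in $v$ and vanishes only for constant $v$. There are $\overline M$ inputs, so these fields span $\overline M-1$ dimensions.

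*The shorted circuit.* Take $a,b$ from Lemma 3.4, with merged circuit $\Gamma'$. Let $\rho$ be the resistance of one edge from $a$ to $b$, and let $i=(x(a)-x(b))/\rho$ be its current. Both $x$ and $i$ extend analytically across $\Sigma:=\{\rho=0\}$, because Kirchhoff's equations in the unknowns $(x,i)$ remain nonsingular there.

By Norton's theorem, $i=i|_\Sigma/(1+C\rho)$ with $C\ge0$ independent of $\rho$. Lemma 3.1 therefore gives $i|_\Sigma\not\equiv0$ for nonconstant $v$.

Let $v$ range over a basis of input vectors, each with distinct entries. Near a generic point of $\Sigma$, consider the analytic fields
$$X=X_{v,y}\quad\text{with }y(a)=y(b),\qquad\qquad Y=-\frac{\rho}{i}\,X_{v,\delta_a}.$$
They satisfy $X\rho=0$ and $Y\rho=1$ identically. On $\Sigma$ we have $Y=\partial_\rho$, and the $X$ restrict to the training fields of $\Gamma'$.

Let $\omega$ annihilate these fields and all their brackets at our point. For each common neighbor $c$ of $a$ and $b$, choose edges $ac$ and $bc$ and put $D_c:=s_{ac}-s_{bc}$. By the induction hypothesis, after subtracting differentials of the listed laws of $\Gamma$,
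$$\omega=dF,\qquad F=\sum_c\gamma_cD_c,$$
with constants $\gamma_c$. We will show that $\gamma=0$. The rank at our point is then at least $\overline M-1$, and this persists for small $\rho>0$.

*First bracket.* We have
$$XD_c=\rho\,i\,\big(y(a)-y(c)\big),\qquad YD_c=-\frac\rho i\,\big(x(a)-x(c)\big).$$
Hence $0=[Y,X]F=i\sum_c\gamma_c(y(a)-y(c))$ at our point, for all admissible $y$. So $\gamma_c=0$ unless $c$ is an input, and $\sum_c\gamma_c=0$. We are done unless two inputs $c,c'$ are common neighbors.

*Second bracket.* Now $XF\equiv0$ and $YF=\rho\theta/i$, where $\theta:=\sum_c\gamma_cv_c$. Therefore
$$[Y,X]F=-\rho\,\theta\,X(1/i),\qquad [Y,[Y,X]]F\big|_\Sigma=-\theta\,X(1/i).$$
If $Xi\not\equiv0$ on $\Sigma$, then at a generic point we get $\theta=0$ for each basis vector $v$, and so $\gamma=0$.

To check that $Xi\not\equiv0$, take $y=\delta_a+\delta_b$. Multiply every conductance except $\kappa_{ac},\kappa_{bc},\kappa_{ac'},\kappa_{bc'}$ by $\varepsilon$. Both $i$ and the field $\dot\kappa_e=\kappa_e^4x_ey_e$, written in the rescaled variables, are analytic at $\varepsilon=0$. There
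$$i=(v_c-v_{c'})\,\frac{\kappa_{ac}\kappa_{bc'}-\kappa_{bc}\kappa_{ac'}}{\kappa_{ac}+\kappa_{bc}+\kappa_{ac'}+\kappa_{bc'}} .$$
At $\kappa_{ac}=\kappa_{ac'}=2$ and $\kappa_{bc}=\kappa_{bc'}=1$, the numerator vanishes and has derivative $14(v_{c'}-v_c)\neq0$ along $X$. ∎

The parametrization matters in these theorems.

**Example 3.6. A quartic law.** Train $k_e$ with $\rho_e=k_e^2$. Join an input to a node $a$ by edge 3, and also by a path with edges 1 and 2. Join $a$ to ground by edge 4. Then $\dot\rho_e=-4x_ey_e/\rho_e$, so $(\rho_1+\rho_2)^2$ and $\rho_3^2$ both have derivative $-8x_3y_3$. Thus $(k_1^2+k_2^2)^2-k_3^4$ is a conservation law, and it is not a function of the mass.

### 3.3 Completeness for fixed outputs

We return to conductance training, and now fix the set of outputs. An output that hangs from a node of an active block acts on that block as an output at that node. A block reached by no output does not move. So we may again take $\Gamma$ irreducible, with at least one output.

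Two edges are *in series* if they are the only edges leaving some set of nodes that contains no input and no output. Taking symmetric differences of such sets shows that this relation partitions the edges into *series classes*. Edges in series share both their free current and their response current, so they conserve $\kappa_e^3-\kappa_f^3$ [4].

To rule out further sums, we continue the conservation identity to signed conductances at which the circuit is singular. Let $L$ be the matrix of $[\kappa]$ on $U$ in the basis $\delta_a$, and let $\Delta=\det L$. Fix a nonconstant $v$ and an output $o$, and put $y=L^{-1}\delta_o$. Then $\Delta x$ and $\Delta y$ are polynomials in $\kappa$.

**Lemma 3.7.** *There is a nonempty open set of pairs $(\phi,J)\in U\times Z$, with all $\phi_e\ne0$, such that at $\kappa=J/\phi$ both $\Delta x$ and $\Delta y$ are nonzero multiples of $\phi$.*

*Proof.* At $\kappa=J/\phi$ we have $L\phi=0$. We first show that the open condition $\ker L=\mathbb R\phi$ holds for some pair.

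Fix an edge $e$. For generic positive $\kappa$, every drop $t^e_f$ is nonzero. To see this, take a cycle of $\Gamma^\circ$ through $e$ and $f$ and let all other conductances tend to zero. Lowering $\kappa_e$ by $1/t^e_e$ is then a rank-one change of $L$ whose kernel is exactly $\mathbb Rt^e$. If $\kappa^*$ denotes the new conductances, the pair $(t^e,\kappa^*t^e)$ is as required.

For such pairs $\operatorname{adj}L=c\,\phi\phi^\top$ with $c\ne0$. Let $\bar v$ be any potential extending $v$. Then
$$\Delta y=c\,\phi(o)\,\phi,\qquad \Delta x=-c\Big(\sum_eJ_e\bar v_e\Big)\phi .$$
The drop vector of $\bar v$ is not in $U=Z^\perp$, since $v$ is nonconstant. So both coefficients are nonzero for generic $(\phi,J)$. ∎

It follows that no $x_ey_e$ vanishes identically. It also follows that, as $\kappa>0$ varies, the responses $y$ span $U$ and the currents $\kappa x$ span $Z$.

**Theorem 3.8 (Sum-type laws are complete).** *Let $\Gamma$ be irreducible, with a fixed nonempty set of outputs. A $C^1$ function $\sum_eh_e(\kappa_e)$ is conserved for all input voltages and targets if and only if it is a linear combination of a constant, the mass, the differences $\kappa_e-\kappa_f$ of parallel edges, and the differences $\kappa_e^3-\kappa_f^3$ of edges in series.*

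Summing over blocks gives the count in Conjecture 1 of [4].

*Proof.* The listed functions are conserved. Conversely, suppose $\sum_eh_e'(\kappa_e)x_ey_e=0$.

We begin with the reduction of [4, Lemma 3 and Section V]. By the Sherman–Morrison formula, $\Delta x$ and $\Delta y$ have degree at most one in $\kappa_e$, while $\Delta x_e$ and $\Delta y_e$ do not depend on $\kappa_e$. Solving the identity for $h_e'$ gives
$$h_e'=A^0_e+A^1_e\kappa_e+A^2_e\kappa_e^2 .$$
Scaling $\kappa$ then shows that $\sum_eA^d_e\kappa_e^dx_ey_e=0$ separately for $d=0,1,2$.

Multiply these three identities by $\Delta^2$ and apply Lemma 3.7. On an open subset of $U\times Z$, and hence everywhere,
$$\sum_eA_e^0\phi_e^2=0,\qquad\sum_eA^1_e\phi_eJ_e=0,\qquad\sum_eA^2_eJ_e^2=0. \tag{3.7}$$

*Degree one.* The middle identity says that $A^1Z\subset Z$. By Lemma 2.2, $A^1$ is constant.

*Degree zero.* By polarization, $[A^0]$ vanishes on $U\times U$. Hence $[A^0](\bar v,y)=[A^0](x,y)=0$. Since the responses span $U$, we get $[A^0](p,q)=0$ for every potential $p$ and every $q\in U$. As in Lemma 3.2, $A^0$ sums to zero on each parallel class.

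*Degree two.* By polarization, $\sum_eA^2_eJ_ej_e=0$ for $J,j\in Z$. The response current $\kappa y$ is a unit current from $o$ to the inputs, and any two such currents differ by a flow. Since the currents $\kappa x$ span $Z$, we obtain
$$\sum_eA_e^2J_ej_e=0 \tag{3.8}$$
whenever $J\in Z$ and $j$ is either a flow or a unit current from an output to the inputs.

After subtracting series laws, we may assume that the support $S$ of $A^2$ meets each series class at most once. Suppose $S\ne\emptyset$, and contract all edges of $\Gamma^\circ$ outside $S$. Currents on the contracted graph lift to $\Gamma$, so (3.8) still holds.

The contracted graph is 2-edge-connected, so it has an ear decomposition starting at the input node, with closed ears allowed. Let the last ear run from $a$ to $b$, and let $e$ be its first edge. The graph before this ear is 2-edge-connected or a single node. By Menger's theorem, it contains edge-disjoint paths from $a$ to $b$ and from $a$ to any chosen node $b'$. Let $J$ run along the ear and return by the first path.

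- If the ear is the single edge $e$, take $b'=b$. Let $j$ run along $e$ and return by the second path.
- Otherwise the far end of $e$ has degree two. It contains an output, because no two edges of $S$ are in series. Take $b'$ to be the input node. Let $j$ run from that output through $e$ and then along the second path.

In both cases $J$ and $j$ share only the edge $e$. Then (3.8) gives $A_e^2=0$, a contradiction. ∎

## 4. Applications of Completeness

We now ask which circuit elements admit a conservation law at all. At small input voltages a nonlinear circuit is close to a linear one, so Lemma 3.2 leaves a single candidate. Higher orders in the voltage then decide whether that candidate is conserved.

**Elements That Can Be Switched Off.** Let $k_e$ range over $(0,\bar k_e)$. Assume that $I_e(V,k)$ is analytic near $V=0$, with $I_e(0,k)=0$. Assume also that the small-signal conductance $g_e(k):=\partial_VI_e(0,k)$ is analytic on $[0,\bar k_e)$, with
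$$g_e(0)=0,\qquad g_e'>0\ \text{ on }[0,\bar k_e).$$
The elements may differ from edge to edge. For small $v$ the free state is analytic in $(v,k)$, and we require (2.2) only for such $v$. Put
$$K:=\sum_ef_e(k_e),\qquad f_e'=g_e/g_e'.$$
We call a $C^1$ law on an open set of parameters *nontrivial* if $dH\not\equiv0$.

**Theorem 4.1 (Separability is necessary).** *Let $\Gamma$ be irreducible with no parallel edges, and let its elements be as above. Every $C^1$ conservation law is locally a function of $K$. Moreover:*

1. *If $\Gamma$ is not a path, a nontrivial law exists if and only if every element separates near $V=0$, that is, $I_e(V,k)=g_e(k)\widetilde I_e(V)$.*
2. *If $\Gamma$ is a path, oriented from one input to the other, a nontrivial law exists if and only if there is one function $\psi$ with $f_e'\,\partial_kI_e=\psi(I_e)$ near $V=0$ for all $e$.*

*Proof.* The first order in $v$ of (2.2) shows that $H$ is annihilated by the fields $\dot k_e=g_e'(k_e)x_ey_e$ of the linear circuit with conductances $g(k)$. Substitute $k=\varepsilon\tilde k$. The free state is unchanged when all conductances are scaled, so up to a constant factor these fields become
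$$\sum_e g_e'(\varepsilon\tilde k_e)\;x_e\big(g(\varepsilon\tilde k)/\varepsilon\big)\;y_e\,\partial_{\tilde k_e}.$$
They are analytic at $\varepsilon=0$. There, in the variables $\kappa_e=g_e'(0)\tilde k_e$, they are the fields (3.1) with $m_e=g_e'(0)^2$.

By Lemma 3.2, their Lie algebra has rank at least $M-1$ at some point with $\varepsilon>0$, and hence on a dense set. They also annihilate $K$. So $dH$ is everywhere a multiple of $dK$, which proves the first claim.

A nontrivial law therefore exists exactly when $K$ satisfies (2.2) on an open set. By analyticity, it then does so for all $k$.

*Case 1.* Sufficiency is the law of [3]. For necessity, subtract the free currents from (2.2). This shows that the quantities
$$R_e:=f_e'\,\partial_kI_e-I_e=g_ef_e'\,\partial_k(I_e/g_e),$$
evaluated at the free state, form a flow. We must show that every $R_e(V,k)$ vanishes.

Suppose not. Since $R_e=O(V^2)$, the lowest power of $V$ occurring in any $R_e$ is some $n\ge2$. Write its coefficient as $r_e(\kappa_e)$, where $\kappa_e=g_e(k_e)$. The order $n$ in $v$ gives
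$$\big(r_e(\kappa_e)\,x_e^n\big)_e\in Z, \tag{4.1}$$
where $x$ is now the linear free state.

By Lemma 3.1 we can start from a state with all $x_e\ne0$. Vary the potential $x$, including its input values, and independently vary the current $i\in Z$. The circuit with $\kappa=i/x$ has free state $x$, so (4.1) holds on an open set of pairs $(x,i)$.

Differentiating in $i$ shows that multiplication by $\big(r_e'(i_e/x_e)x_e^{n-1}\big)_e$ preserves $Z$. By Lemma 2.2,
$$r_e'(i_e/x_e)\,x_e^{n-1}=c(x,i)\qquad\text{for every }e. \tag{4.2}$$

As $\Gamma$ is not a path, $\Gamma^\circ$ is not a cycle and $\dim Z\ge2$. So there are edges $e,f$ whose currents vary independently. For fixed $x$, the function $c$ depends only on $i_e$ and also only on $i_f$, and so it does not depend on $i$. Every edge current can be varied, so every $r_e'$ is constant.

The drops of two non-parallel edges are not proportional as functions of $x$. Since $n\geq2$, (4.2) now forces $r_e'=0$ for all $e$. Finally, Kirchhoff's law for (4.1) at a non-input node $a$ reads
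$$\sum_{b\sim a}\pm\, r_{ab}\,\big(x(a)-x(b)\big)^n=0$$
on an open set of potentials. The coefficient of $x(b)^n$ gives $r_{ab}=0$. Every edge has a non-input endpoint, so all $r_e$ vanish. This contradicts the choice of $n$.

*Case 2.* On a path, $Z$ consists of the constant vectors and all edges carry one current $j$. Express $f_e'\,\partial_kI_e$ as a function $\psi_e(j,k_e)$. For $K$, condition (2.2) says that these functions agree for all $e$. There are at least two edges, and their parameters are independent. So this holds exactly when all $\psi_e$ equal one function of $j$. ∎

**Example 4.2. Shockley diodes.** The element $I=e^{kV}-1$ appears in [3, Example 3.7] as one that breaks conservation. It has $g(k)=k$ and does not separate. By Theorem 4.1, one such diode destroys every nontrivial law on any circuit covered by Case 1. On the other hand,
$$k\,\partial_kI=(1+I)\log(1+I).$$
So a chain of these diodes, all pointing the same way, does conserve $\frac12\sum k_e^2$.

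## 5. Discussion

We have determined all conservation laws of EP and CL that hold for every placement of the outputs, on every linear circuit with trainable conductances or resistances (Theorems 3.3 and 3.5). On an irreducible circuit without parallel edges, the mass of [3] is the only one. For fixed outputs, the only additional sum-type laws of conductance training on such a circuit are the series cubics of [4] (Theorem 3.8). For the nonlinear elements of Section 4, separability is necessary as well as sufficient, except on chains (Theorem 4.1).

Two questions are left open. The first concerns laws that are not sums and that hold only for one fixed set of outputs. Theorems 3.3 and 3.5 settle this for $C^1$ laws when every non-input node is an output. With hidden nodes more laws can appear. For instance, with one input, a ground and one output, all training runs follow a single vector field, which has $M-1$ local first integrals. We do not have a classification in that setting.

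The second concerns parametrizations other than those of Theorems 3.3, 3.5 and 4.1. Example 3.6 shows that some of them carry extra laws, and we do not know all that do.
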